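\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\parskip 1ex

\title{A Simpler Deterministic Simulation on a PRAM\\
with Static Processor and Memory Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a new proof of a theorem of Chlebus, G\k{a}sieniec and Pelc.
Let a PRAM have $n$ processors and $m$ memory cells, where $m/n$ exceeds a
sufficiently large constant.
Constant fractions of the processors and of the cells, with sum less than one,
may be faulty; the faults are static and faulty cells are detectable.
Given an erasure-coded input, this machine deterministically simulates a
fault-free PRAM with $n$ processors and $\Omega(m)$ cells, with preprocessing
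time $\cO((\frac{m}{n}+\log n)\log n)$ and slowdown $\cO(\log m)$.
The original proof locates cells in a search tree, and avoids concurrent reads
by a pipelined merging of trees of requests.
We replace both by one linear subspace of $\cO(\log m)$ addresses, all of whose
cosets contain many usable locations.
A cell is found by scanning a coset, and scans for different cells never collide.
\end{abstract}

\section{Introduction}

A program written for a reliable shared-memory machine expects its cells to
have consecutive addresses.
On a machine with faults, the usable cells may be scattered arbitrarily, so
every address has to be translated.
This is hardest when concurrent reading is forbidden, because the processors
then cannot all consult one directory.

Chlebus, G\k{a}sieniec and Pelc~\cite{CGP03} solved the problem
deterministically.
Their Parallel Random Access Machine (PRAM) has $n$ processors, at most $f_pn$
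of them faulty, and $m\ge\alpha n$ cells, at most $f_sm$ of them faulty.
Here $f_p+f_s<1$, and $\alpha$ is a large constant depending on $f_p$ and~$f_s$.
Faults are static, faulty cells are detectable, and the input is delivered in
an encoded form that does not depend on the faults.
They proved that, after preprocessing in time
$\cO((\frac{m}{n}+\log n)\log n)$, this machine simulates a fault-free one with
$n$ processors and $\Omega(m)$ cells with slowdown $\cO(\log m)$.

We obtain the same bounds under these assumptions, with the usual unit-cost
operations on words.
The proof needs no upper bound on $m$ in terms of $n$, and one algorithm serves
the EREW, CREW and CRCW variants.
It rests on the following observation, where $\oplus$ is bitwise exclusive-or.
If processors start at distinct addresses $x$, and at time $t$ each inspects
$x\oplus h_t$ for a common value $h_t$, then no two of them ever meet.
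It remains to choose the values $h_t$ so that everyone finds usable memory.

\noindent
{\bf Overview of the simulation.}
Memory is cut into frames of constant size, numbered by $d$-bit strings, where
$d=\Theta(\log m)$.
A frame is good if it has enough operational cells.

\noindent
{\sc Preprocessing:}
\begin{quote}
A constant fraction of the processors form a list.
They find a subspace $H$ of $\{0,1\}^d$, of size $\cO(d)$, such that every coset
of $H$ contains at least $d$ good frames.
The generators of $H$ are chosen greedily, by averaging.
The input is then decoded by an ordinary program run on the simulated machine.
\end{quote}

\noindent
{\sc The simulation proper:}
\begin{quote}
Every coset stores $d$ virtual cells in its first $d$ good frames.
A processor finds a cell by inspecting the frames $x\oplus h$, for $h\in H$,
where $x$ is determined by the virtual address.
\end{quote}

The proof in~\cite{CGP03} builds temporary trees, a block tree and a processor
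tree, and moves lists of processors through the first two to build a memory tree.
For each EREW access it builds a further tree of requests by recursive pipelined
merging, and splits that tree along the memory tree.
None of these constructions is needed here, and the requests of different
processors are never compared.
Our only trees are private scratch space.

\noindent
{\bf Related work.}
The closest work is~\cite{CGP03}, together with its conference
version~\cite{CGP95}, in which a list of processors suffices for $m=\Theta(n)$.
We keep four ideas from~\cite{CGP03}: records made of nearby operational cells,
growing a list by doubling, hypercube communication by pointer jumping, and
Reed--Solomon coding of the input.
We prove what we need about each of them.
Randomized simulations with memory faults are due to Chlebus, Gambin and
Indyk~\cite{CGI94}, and Indyk~\cite{Indyk96} used word-level operations for
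fault tolerance.
G\k{a}sieniec and Indyk~\cite{GI97} connect the processors of a faulty EREW PRAM
with $\cO(n)$ cells in time $\cO(\log n)$.

The greedy choice of generators comes from the construction of linear covering
codes by Goblick~\cite{Goblick62}, Cohen~\cite{Cohen83}, and Delsarte and
Piret~\cite{DP86}; see~\cite[Section~2]{MRV} for an exposition.
There each generator squares the fraction of uncovered points.
We apply the argument to exponential weights, so that every point is covered
many times.
Choosing an exclusive-or shift one bit at a time is an instance of the method of
conditional expectations, used in this form by Hagerup, Miltersen and
Pagh~\cite{HMP01}.
Our decoder is that of Didier~\cite{Didier09}, moved to a prime field.
The contribution of this paper is to use such a subspace as a collision-free
address translation, and to construct it on the faulty machine within the
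required time.
The only algorithms we use without proof are pointer jumping and convolution by
the Fast Fourier Transform, both of which~\cite{CGP03} also relies on.

Section~\ref{model} fixes the model.
Section~\ref{preprocessing} constructs the subspace and recovers the input.
Section~\ref{simulation} shows how a step is simulated.

\section{Model of Computation}
\label{model}

The {\em simulator\/} is a synchronous PRAM with $m$ shared cells and $n\ge2$
processors, indexed $0,\dots,n-1$.
Each processor knows $n$, $m$ and its index, and has a sufficiently large
constant number of reliable registers.
A cell or register holds a word of at least $\log m$ bits; logarithms are binary.
Integer arithmetic, shifts and bitwise operations on words take unit time.
The simulated machine has the same words and instructions, and the same access
rule: exclusive read and write (EREW), concurrent read and exclusive write
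(CREW), or concurrent read and write (CRCW) with the common, arbitrary or
priority convention~\cite{JaJa92}.

Fix constants $f_p,f_s>0$ with $f_p+f_s<1$.
Before the computation, an adversary makes at most $f_pn$ processors and at most
$f_sm$ cells faulty.
A faulty processor does nothing.
A processor that accesses a cell learns whether the cell is faulty.
As in~\cite{CGP03}, the simulator is called {\em normal\/} if in addition
$m\ge\alpha n$, for a sufficiently large constant $\alpha$ depending only on
$f_p$ and $f_s$.
We consider only normal simulators.

The input has $\cO(n\log m)$ bits.
It is encoded, without knowledge of the faults, into $n$ packets of $\cO(1)$
words, and every processor starts with one packet.
The encoding is part of the simulation.

Fix $0<\gamma\le(1-f_p-f_s)/4$ such that $1/\gamma$ is an integer.
We next choose a large integer $\beta$, depending only on $\gamma$, and put
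$a=\beta/\gamma$.
The constant $\alpha\ge a/\gamma$ is chosen last.
Cut the memory into {\em frames\/} of $a$ consecutive cells, and give each
processor a {\em block\/} of $B=\lfloor m/(an)\rfloor$ consecutive frames.
Leftover cells are ignored.
A frame is {\em good\/} if it has at least $\beta$ operational cells, and
{\em bad\/} otherwise.
A processor is {\em active\/} if it is operational and its block has at least
$\gamma B$ good frames.

\begin{lemma}
\label{count}
There are at least $2\gamma nB$ good frames and at least $\gamma n$ active
processors.
\end{lemma}
\begin{proof}
Discard the leftover cells (at most $an\le\gamma m$), the cells in blocks of
faulty processors (at most $f_pm$), the faulty cells (at most $f_sm$), and the
operational cells of bad frames (at most $\beta m/a=\gamma m$).
At least $2\gamma m\ge 2\gamma anB$ cells remain, so operational processors own
at least $2\gamma nB$ good frames.
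Those that are not active own at most $\gamma nB$ of these frames, and each
active one owns at most~$B$.
\end{proof}

Let $2^d$ be the least power of two that is at least $nB$.
Add imaginary bad frames, so that the frames are numbered $0,\dots,2^d-1$, and
identify these numbers with vectors in $\{0,1\}^d$.
Then $m/(2a)\le2^d\le m$, and at least $\gamma2^d$ frames are good.

The first $\beta$ operational cells of a good frame are its {\em fields}.
One of them, the {\em data field}, is reserved for virtual memory.
Time is divided into {\em ticks\/} of constant length, each with a separate slot
for every field.
In that slot a processor may scan a frame, see whether it is good, and if so
read or write the field at the end of the slot.
Thus accesses can collide only if they concern the same field of the same frame
in the same tick.
Testing a frame counts as reading its data field.
All procedures are padded to their worst-case duration, which keeps the
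processors synchronized.

\section{Preprocessing}
\label{preprocessing}

Preprocessing has the four stages listed in Figure~\ref{stages}, and uses only
exclusive reads and writes.
Let $N=2^r$ be the largest power of two not exceeding $\lceil\gamma n\rceil$.
Then $\gamma n/2<N\le n$ and $r\le d$.

\begin{figure}[ht]
\hrule
\begin{description}
\item[\sf Stage 1:] Processors examine their own blocks.
\item[\sf Stage 2:] The active processors form a list.
\item[\sf Stage 3:] The first $N$ of them find the subspace $H$.
\item[\sf Stage 4:] The simulated machine decodes the input.
\end{description}
\hrule
\caption{\label{stages}The stages of preprocessing.}
\end{figure}

\noindent
{\bf Stage 1:} Processors examine their own blocks.

Each operational processor scans its block, and stops unless it is active.
An active processor takes its first good frame as its {\em mailbox}.
It also builds, in its good frames, a complete binary {\em scratch tree\/} of
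height $d-r$, with child and parent pointers.
The tree has fewer than $2^{d-r+1}\le8B/\gamma$ nodes, so $8/\gamma^2$ nodes per
good frame suffice.
To build it, chain the nodes in a list and walk along the list with two
pointers, making nodes $2i$ and $2i+1$ the children of node~$i$.
The stage takes time $\cO(m/n)$.

\noindent
{\bf Stage 2:} The active processors form a list.

This stage follows the doubling argument of~\cite{CGP03}.
Recall that pointer jumping computes ranks, and prefix or suffix products under
an associative operation, in EREW time $\cO(\log n)$ on a list with one
processor per element~\cite{JaJa92}.

\begin{lemma}
\label{list}
In time $\cO((\frac mn+\log n)\log n)$ the active processors can join their
mailboxes into a doubly linked list, sorted by index, and learn their ranks.
\end{lemma}
\begin{proof}
Round the number of processors up to a power of two by adding imaginary faulty
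ones.
Call an interval of indices $[i2^j,(i+1)2^j)$ {\em dense\/} if at least a
fraction $\gamma/2$ of its processors are active.
The whole range is dense by Lemma~\ref{count}, and every dense interval with
$j>0$ has a dense half.

We ensure that, after phase $j$, every active processor knows whether its
interval of length $2^j$ is dense, and the active processors of each dense one
form a sorted list and know their ranks and its length.
This is trivial for $j=0$.
In phase $j>0$, for every interval $J$ of length $2^j$ in parallel, first the
left half and then the right half does the following, provided it is dense.

Divide $J$ into consecutive pieces of size at most $4/\gamma$, one for each
member of the half's list.
Each member visits the blocks of its piece in order.
It finds the first good frame of the block, if any, and clears a flag there.
At a fixed later tick all active processors set the flags in their mailboxes, so
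the visitor learns whether the owner is active.
The member chains together the mailboxes it has found, using fields separate
from those of the old list.
Pointer jumping on the old list gives it the head of the next nonempty chain,
to which it attaches its own chain.
If both halves act, they write the same links.

The processors that receive a new link or an end marker add backward links, and
compute their ranks and the length of the list.
This tells them whether $J$ is dense.
If nothing is received, then $J$ has no dense half and is not dense.
Each of the $\cO(\log n)$ phases takes time $\cO(m/n+\log n)$.
\end{proof}

The processors of ranks $0,\dots,N-1$ are the {\em workers}, and the others stop.
Workers communicate by {\em sweeps}.
A sweep has steps $j=0,\dots,r-1$, and in step $j$ worker $i$ exchanges $\cO(1)$
words with worker $i\oplus2^j$.
Each step takes constant time.
Indeed, worker $i$ enters step $j$ knowing the mailboxes of the workers
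$i\pm2^j$ that exist, and one of them is its partner.
It reads these two mailboxes in turn, obtaining the message and also the
mailboxes of $i\pm2^{j+1}$.
These reads are exclusive.

Suppose every worker holds a value.
If partners replace their values by the sum, or by the minimum, then a sweep
gives everyone the total, or the least value; in particular it can broadcast.
If partners swap values in the steps where a common number $s$ has a one, then
the value of worker $i$ moves to worker $i\oplus s$.
If the lower and upper partners replace $(y,y')$ by $(y+y',y-y')$, then the
vector $u$ of values becomes its Walsh transform
$\widehat u(z)=\sum_x(-1)^{x\cdot z}u(x)$.

\noindent
{\bf Stage 3:} The workers find the subspace $H$.

The workers handle vectors of length $2^e$, where $e\le d$, with integer entries
of $\cO(\log m)$ bits.
If $e\le r$, entry $x$ is held by worker $2^{r-e}x$, and sweeps act on the
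entries only in their last $e$ steps.
If $e>r$, worker $i$ holds the $i$th run of $2^{e-r}$ entries, from left to
right, at depth $e-r$ of its scratch tree.
Put
\[
T_e=(1+2^{e-r})\log n\ .
\]
Entrywise arithmetic, summation, and splitting a vector $w$ into $w(2x)$ and
$w(2x+1)$ each need at most a traversal to this depth and a sweep, so they take
time $\cO(T_e)$.

The shifted vector $x\mapsto w(x\oplus s)$ can also be formed in time $\cO(T_e)$.
For $e\le r$ this is one sweep.
For $e>r$, write $s=2^{e-r}s'+s''$ with $s''<2^{e-r}$.
Worker $i$ traverses its tree to depth $e-r$, taking the right child first at
the levels where $s''$ has a one.
The $x$th entry it meets is the one in position $x\oplus s''$.
It sends the entries, one per sweep, to worker $i\oplus s'$, which stores them
from left to right.

Write $\|u\|$ for the sum of the entries of a nonnegative vector $u$.

\begin{lemma}
\label{shift}
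Given nonnegative vectors $u,v$ of length $2^e$, the workers can find in time
$\cO(T_e)$ a number $s<2^e$ such that
\[
c(s):=\sum_x u(x)\,v(x\oplus s)\ \le\ 2^{-e}\,\|u\|\,\|v\|\ .
\]
\end{lemma}
\begin{proof}
The right-hand side is the average of $c$.
Let first $e\le r$.
We have $\widehat c=\widehat u\,\widehat v$, and applying the Walsh transform
twice multiplies a vector by $2^e$.
So three sweeps compute $c$, and a fourth announces a point where $c$ is least.

For $e>r$, put $u'(x)=u(2x)+u(2x+1)$ and $v'(x)=v(2x)+v(2x+1)$.
Recursion on $u',v'$ gives $t$ with
\[
c(2t)+c(2t+1)=\sum_x u'(x)\,v'(x\oplus t)\le 2\cdot2^{-e}\,\|u\|\,\|v\|\ .
\]
Evaluate $c$ at $2t$ and at $2t+1$, and take the better point.
The calls use different levels of the scratch trees, and the total time is
$\cO(T_e+T_{e-1}+\dots+T_r)=\cO(T_e)$.
\end{proof}

Let $L=2^k$ be the least power of two that is at least $4d/\gamma$.
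Then $L<8d/\gamma$, and $k\le d$ when $\alpha$ is large.
The {\em label\/} of frame $x$ is $x\bmod L$.

\begin{lemma}
\label{cosets}
In time $\cO((\frac mn+\log n)\log n)$ the workers can find a basis
$g_0,\dots,g_{k-1}$ of a subspace $H\subseteq\{0,1\}^d$ such that every coset of
$H$ contains each label exactly once, and contains at least $d$ good frames.
\end{lemma}
\begin{proof}
Let $w_0(x)=1$ if frame $x$ is good, and $w_0(x)=2$ otherwise.
Each worker tests its $2^{d-r}$ frames to obtain its part of $w_0$, and clears
their data fields.
Given $w_j$ of length $2^{d-j}$, where $j<k$, apply Lemma~\ref{shift} to
$u(x)=w_j(2x)$ and $v(x)=w_j(2x+1)$.
With the resulting $s$, put
\[
w_{j+1}(x)=u(x)\,v(x\oplus s)\ ,\qquad g_j=2^j(2s+1)\ .
\]
Let $H_j$ be the span of $g_0,\dots,g_{j-1}$, and let $H=H_k$.
Since $2^j(2(x\oplus s)+1)=(2^{j+1}x)\oplus g_j$, induction gives
\[
w_j(x)=\prod_{h\in H_j}w_0\bigl((2^jx)\oplus h\bigr)\ .
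\]
The lowest one of $g_j$ is in position $j$.
Hence the $g_j$ are independent, and each label occurs exactly once in every
coset of $H$.
In particular every coset has the form $(2^kx)\oplus H$.

Let a bar denote the mean of a vector.
By the choice of $s$,
\[
\bar w_{j+1}\le\bar u\,\bar v\le\Bigl(\frac{\bar u+\bar v}{2}\Bigr)^2
=\bar w_j^{\,2}\ .
\]
Also $\bar w_0\le2-\gamma\le2^{1-\gamma/2}$, so $\bar w_k\le2^{L-\gamma L/2}$.
If the coset $(2^kx)\oplus H$ has $G$ good frames, then
\[
2^{L-G}=w_k(x)\le2^d\,\bar w_k\le2^{d+L-\gamma L/2}\le2^{L-d}\ ,
\]
and therefore $G\ge d$.

The weights are at most $2^L\le m^{8/\gamma}$.
Every number computed thus fits in $\cO(1/\gamma)$ words, and a tree node holds
$\cO(1)$ numbers at a time, so $\beta$ depends only on $\gamma$.
The time is $\cO(T_d+\dots+T_{d-k})=\cO((m/n+k)\log n)$, and
$k\le\log m\le m/n+\log n$.
\end{proof}

A worker may lack room for all the generators, so each is put away as soon as
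it is found.
If $j<r$, then $g_j$ is kept by the workers $i$ with
$i\equiv2^j\pmod{2^{j+1}}$, which costs one register per worker.
If $j\ge r$, then worker $0$ keeps $g_j$ in the leftmost node at depth $j-r$ of
its scratch tree.

\noindent
{\bf Stage 4:} The simulated machine decodes the input.

Theorem~\ref{step} below uses only Stages 1--3, so we may already run fault-free
programs with slowdown $\cO(\log m)$.
We need one standard fact: {\em a fault-free EREW PRAM with $n$ processors and
$\cO(n)$ cells computes the cyclic convolution of two sequences of $\cO(n)$
integers, of $\cO(\log n)$ bits each, in $\cO(\log n)$ steps.}
This is done by the Fast Fourier Transform~\cite[Chapter~8]{JaJa92}, for which
$\cO(\log n)$ bits of precision suffice~\cite[Section~4.3.3]{Knuth}.

Take a prime $q$ with $2n<q<4n$ and a primitive root $\omega$ modulo $q$; both
are included in every packet.
Cut the input into $N$ pieces, and write each with $\cO(\log m/\log n)$ digits
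in base~$q$.
Each digit position is encoded separately.
If the digits in that position are $D_0,\dots,D_{N-1}$, let $F$ be the
polynomial over $\mathbb{Z}_q$ of degree less than $N$ with $F(n+i)=D_i$.
The packet of the processor with index $y$ contains $F(y)$.

\begin{lemma}
\label{decode}
In time $\cO(\log^2m)$ every worker $i$ can recover the $i$th piece of the input.
\end{lemma}
\begin{proof}
We follow~\cite{Didier09}.
Let $A$ be the set of the original indices of the $N$ workers, and put
$Q(x)=\prod_{y\in A\setminus\{x\}}(x-y)$.
For $x\notin A$, and so for $x=n+i$, Lagrange's formula reads
\[
F(x)=Q(x)\sum_{y\in A}\frac{F(y)}{Q(y)}\,(x-y)^{q-2}\ .
\]
Define $\lambda(\omega^j)=j$ for $0\le j\le q-2$, and $\lambda(0)=0$.
Then $Q(x)$ equals $\omega$ raised to the power $\sum_{y\in A}\lambda(x-y)$.
One cyclic convolution of length $q$ gives all these exponents.
A second, reduced modulo $q$, gives all the sums in Lagrange's formula.

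The workers write the indicator of $A$ and the values $F(y)$ into virtual arrays.
Each entry of the other arrays needs $\cO(1)$ modular exponentiations; for
instance, $\lambda$ is tabulated by writing $j$ in position $\omega^j$.
A processor handles $\cO(1)$ entries, and all accesses are exclusive.
So one digit position takes $\cO(\log n)$ simulated steps and $\cO(n)$ virtual
cells, which are available when $\alpha$ is large and are cleared afterwards.
All the positions together take $\cO(\log m)$ simulated steps.
\end{proof}

\begin{theorem}
\label{setup}
On a normal PRAM with $n$ processors and $m$ cells, preprocessing, including
recovery of the input, is completed deterministically in time
$\cO((\frac mn+\log n)\log n)$.
\end{theorem}
\begin{proof}
Stage~1 takes time $\cO(m/n)$.
Add the bounds of Lemmas~\ref{list}, \ref{cosets} and~\ref{decode}, noting that
$\log^2m\le2\log^2(m/n)+2\log^2n=\cO(m/n+\log^2n)$.
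\end{proof}

\section{Simulation Proper}
\label{simulation}

The virtual memory has $m'=d\,2^{d-k}$ cells, so $m'>\gamma2^d/8=\Omega(m)$.
Write a virtual address $z<m'$ as $z=dx+y$, with $0\le y<d$.
Its {\em start\/} is the frame
\[
\sigma(z)=Lx+y\ .
\]
Since $d\le L$, the map $\sigma$ is injective, and $\sigma(z)$ has label $y$.
Order the good frames of the coset $\sigma(z)\oplus H$ by their labels.
The $(y+1)$st of them, which exists by Lemma~\ref{cosets}, is the {\em home\/}
of $z$.
Its data field stores the virtual cell $z$.

Distinct addresses have distinct homes.
Indeed, a home determines its coset and the number $y$, and $\sigma(z)$ is the
only frame with label $y$ in that coset.

\begin{lemma}
\label{enumerate}
In total time $\cO(\log m)$ the workers can run through all the elements
$h_0,\dots,h_{L-1}$ of $H$, every worker obtaining $h_t$ at the same moment.
\end{lemma}
\begin{proof}
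Everyone can learn $g_j$ in time $\cO(j+1)$.
If $j<r$, each aligned group of $2^{j+1}$ workers has a member that keeps $g_j$,
and the first $j+1$ steps of a sweep broadcast it within the group.
If $j\ge r$, worker~$0$ fetches it and a whole sweep broadcasts it.

Now use the binary Gray code: $h_0=0$ and $h_t=h_{t-1}\oplus g_j$, where $2^j$
is the largest power of two dividing $t$.
This visits every element of $H$ once, and uses $g_j$ exactly $L/2^{j+1}$ times.
The time is $\cO(\sum_j(j+1)L/2^{j+1})=\cO(L)=\cO(\log m)$.
\end{proof}

\begin{theorem}
\label{step}
After Stages 1--3, a normal EREW, CREW or CRCW PRAM deterministically simulates
each step of a fault-free PRAM of the same kind, with $n$ processors and
$m'=\Omega(m)$ cells, in time $\cO(\log m)$.
\end{theorem}
\begin{proof}
Suppose first that each worker has at most one virtual address $z$ to locate.
All the workers run through $H$ twice.
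In the first pass a worker tests the frames $\sigma(z)\oplus h_t$, and records
the labels of the good ones in a mask of $L$ bits, which occupies $\cO(1)$
registers.
It scans the mask to obtain the label of the home of $z$.
In the second pass it keeps the number $\sigma(z)\oplus h_t$ that has this label.
All this takes time $\cO(\log m)$.

Two workers test the same frame at the same moment only if
$\sigma(z)\oplus h_t=\sigma(z')\oplus h_t$, that is, only if $z=z'$.
In that case the simulated machine makes a concurrent access, so concurrent
reading is allowed.
Once the homes are known, the workers access their data fields simultaneously.
Again they meet exactly when their virtual addresses are equal.

Finally, let worker $i$ play the simulated processors $\ell N+i$, and call the
processors with the same $\ell$ a batch.
There are $\lceil n/N\rceil=\cO(1)$ batches, so local instructions take constant
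time.
Serve all the reads of the step batch by batch, and then all the writes, in
decreasing order of $\ell$.
This respects each access rule.
In particular, under the priority convention the writer with the least index
prevails, because the workers are ranked in the order of their indices.
\end{proof}

\end{document}
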